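# Sharp Cyclic Forgetting from Two Loops of Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

When $T$ jointly realizable regression tasks of minimum nullity $q$ are fitted exactly for $m$ cycles, the worst-case average residual has order $\min\{1,T\min(T,q)/m\}$. This theorem is due to Zhu (2026). We give a short elementary proof of its full statement, including the conditions on the hard instances. The lower bound runs two loops of subspaces one after the other: the first rotates, and the second damps a single direction. The upper bound needs only Cauchy–Schwarz and telescoping sums. We also give a shorter proof of Zhu's limiting constants $1/(2\pi^4)$ and $1/(8\pi^2)$, in which the triangle inequality in Duhamel's formula replaces a scattering limit.

**Keywords:** Continual learning, cyclic projections, worst-case forgetting, Bargmann invariants

## 1 Introduction

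A learner that fits each linear regression task by the smallest possible change of parameters applies an orthogonal projection to its error. When the tasks recur in a fixed order, the error follows the powers of a product of projections. Forgetting measures how far this error lies from the individual task subspaces when a cycle ends.

Evron et al. (2022) placed the worst case between orders $T/m$ and $Tq/m$ for $m\ge T$, and Swartworth et al. (2023) added the bound $O(T^2/m)$. Zhu (2026) showed that the smaller of the two upper bounds is sharp and found the limiting constants when $q$ is unrestricted. We reprove both results without assuming any estimate from these papers.

The mechanism of the hard instance is Zhu's. The error is spread over about $\min(T,q)$ Fourier modes, largely avoids a damped direction, and refocuses on it at the horizon. Zhu makes every projection rotate and damp at once. This requires a path of isometries built from matrix square roots, estimates showing that those roots exist, a separate comparison of residual and energy loss, and a second family for small parameters.

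We assign the two jobs to different tasks. About half of the tasks form a direct sum of loops of complex lines and produce the rotation. The others tilt one line out and back, which produces both the damping and the residual. Each loop is verified by a scalar computation. The comparison with energy loss then follows from the upper bound, and short horizons are obtained by starting later on the same orbit.

**Related work.** The only earlier proof of the sharp lower bound known to us is that of Zhu (2026). The one-cycle inequality, the trace argument and the planar out-and-back motion come from Evron et al. (2022). Swartworth et al. (2023) proved $\|(I-A)A^m\|=O(T/m)$ for the cycle product $A$ by determining the possible numerical ranges. We obtain it by pairing a forward orbit with an adjoint orbit. Zhu (2026, Lemma 7) uses this device with an unspecified dependence on $T$.

Products of overlaps around a loop of complex lines are known as Bargmann invariants. Their description by a regular polygon, and the realization in $\mathbb C^3$ that we reprove in Section 5, can be found in Li and Tan (2024) and Pratapsi et al. (2025).

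For the limiting constants we retain Zhu's path factorization, graph realization, rank-one absorber and two-ray energy identity, and we prove each in the form needed. Positivity of resolvent kernels of this kind goes back to Delyon and Delyon (1999) and Crouzeix and Delyon (2003). Our passage to continuous time uses the $\sqrt n$ estimate of Chernoff (1968).

## 2 Model and main result

The tasks have data matrices $X_i$ with $\|X_i\|\le1$ and a common solution within distance one of the initial parameter. Let $P_i$ be the orthogonal projection onto $\ker X_i\subseteq\mathbb R^D$, and write
$$Q_i=I-P_i,\qquad A=P_T\cdots P_1 .$$
An initial error $x$ becomes $A^mx$ after $m$ cycles. The loss $\|X_iA^mx\|^2$ is at most $\|Q_iA^mx\|^2$, with equality when $X_i^\top X_i=Q_i$. We therefore study
$$F_m(x)=\frac1T\sum_{i=1}^T\|Q_iA^mx\|^2,\qquad \Delta_m(x)=\|A^mx\|^2-\|A^{m+1}x\|^2 .$$
Let $\mathcal F(T,m,q)$ be the supremum of $F_m(x)$ over all finite $D$, all real families with $\min_i\operatorname{rank}P_i=q$, and all $\|x\|\le1$. Throughout, $\mu=\min(T,q)$.

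**Theorem 1** (Zhu 2026, Theorem 1, with explicit constants)**.** *For all integers $T\ge2$, $m\ge1$ and $q\ge1$,*
$$10^{-6}\min\Big\{1,\frac{T\mu}{m}\Big\}\le\mathcal F(T,m,q)\le2\min\Big\{1,\frac{T\mu}{m}\Big\}.$$
*The lower bound holds for a real instance in which every $P_i$ has rank $q$, $D\le3q$, $\bigcap_i\operatorname{ran}P_i=\{0\}$, and*
$$F_m(x)\le T\Delta_m(x)\le2\cdot10^6\,F_m(x).$$

The whole proof is in Sections 4–7, which do not use Section 3 or the appendices. The numerical constants have not been optimized.

## 3 Limiting constants for unrestricted nullity

For a sequence of vectors $f=(f_1,\dots,f_T)$, fix one of the two norms
$$[f]^2=\frac1T\sum_i\|f_i\|^2\quad\text{(average)},\qquad [f]^2=\max_i\|f_i\|^2\quad\text{(maximum)}.$$
Let $L_T(m)$ be the supremum of $[(Q_iA^mx)_i]^2$ over all finite-dimensional real families and all $\|x\|\le1$. For the average, $L_T(m)=\sup_q\mathcal F(T,m,q)$.

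**Theorem 2** (Zhu 2026, Theorem 2)**.** *For either norm and every $T\ge2$, the limit $\lim_m mL_T(m)$ exists, and*
$$\lim_{T\to\infty}\lim_{m\to\infty}\frac{mL_T(m)}{T^2}=\begin{cases}1/(2\pi^4)&\text{for the average},\\ 1/(8\pi^2)&\text{for the maximum}.\end{cases}$$
*Requiring $\bigcap_i\operatorname{ran}P_i=\{0\}$ does not alter these values.*

A *path* is a sequence of linear maps $Y_0,\dots,Y_T:E\to E'$ between real Euclidean spaces, with $Y_0=Y_T=0$. Write $Yz=(Y_1z,\dots,Y_Tz)$. Define the generator $H_Y$ of the path, and a supremum over all paths, by
$$H_Y=\sum_{i=1}^TY_i^\top(Y_i-Y_{i-1}),\qquad g_T=\sup_{Y,\ t>0,\ \|z\|\le1}t\,[Ye^{-tH_Y}z]^2 .\tag{1}$$

Let $\kappa$ be the least constant such that
$$[f]^2\le\kappa\sum_{i=1}^T\|f_i-f_{i-1}\|^2\qquad\text{whenever } f_0=f_T=0.\tag{2}$$
For the average, $\kappa=(4T\sin^2(\pi/(2T)))^{-1}\sim T/\pi^2$, because $\sin(\pi i/T)$ is the lowest eigenvector of the Dirichlet second-difference matrix (Fan et al. 1955). For the maximum, $\kappa=\lfloor T^2/4\rfloor/T\sim T/4$. Indeed, for $0<j<T$ the sum in (2) is at least $\|f_j\|^2(1/j+1/(T-j))$, with equality for a tent peaked at $j$. In both cases a real scalar sequence gives equality in (2).

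*Proof of Theorem 2.* Appendix A shows that $mL_T(m)\to g_T<\infty$. Appendices B and C prove the lower and upper halves of
$$g_T=(1+o(1))\frac{\kappa T}{2\pi^2}\qquad(T\to\infty).\tag{3}$$
The two values of $\kappa$ give the two constants. Finally, the common subspace $M$ is fixed by every $P_i$ and annihilated by every $Q_i$. Restricting the family to $M^\perp$ and projecting $x$ onto $M^\perp$ therefore preserves all residuals. □

## 4 Upper bounds from one cycle

**Lemma 3.** *For every family of minimum rank $q$, every $m\ge1$ and every $\|x\|\le1$,*
$$\|(I-A)A^m\|\le\frac Tm,\qquad F_m(x)\le T\Delta_m(x)\le\frac{2T\mu}m .\tag{4}$$

*Proof.* For a vector $y$, put $y_0=y$, $y_i=P_iy_{i-1}$ and $d_i=y_{i-1}-y_i\in\operatorname{ran}Q_i$. By Pythagoras,
$$\Delta(y):=\|y\|^2-\|Ay\|^2=\sum_i\|d_i\|^2 .$$
Since $y_i\in\operatorname{ran}P_i$, Cauchy–Schwarz gives
$$\|Q_iy\|^2\le\|y-y_i\|^2\le T\Delta(y).\tag{5}$$
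Thus $F_m\le T\Delta_m$.

For the reversed cycle, (5) reads $\|Q_iz\|^2\le T\Delta'(z)$, where $\Delta'(z)=\|z\|^2-\|A^\top z\|^2$. Hence
$$\langle z,(I-A)y\rangle=\sum_i\langle Q_iz,d_i\rangle\le T\sqrt{\Delta'(z)\,\Delta(y)} .$$
Apply this to the pairs $((A^\top)^{m-j}z,\,A^jx)$ for $0\le j\le m$. Every left side equals $\langle z,(I-A)A^mx\rangle$. Sum over $j$ and use Cauchy–Schwarz. Both sums of energy losses telescope, leaving
$$(m+1)\langle z,(I-A)A^mx\rangle\le T\|z\|\|x\| .$$
This proves the first claim. Since $\Delta(y)=\langle(I+A)y,(I-A)y\rangle$, it also gives $\Delta_m(x)\le2T/m$.

Finally, let $Z=(I-A^\top A)^{1/2}$. The squared Frobenius norms $\|ZA^j\|_F^2=\|A^j\|_F^2-\|A^{j+1}\|_F^2$ are nonincreasing in $j$, because $\|A\|\le1$. Therefore
$$m\Delta_m(x)\le m\|ZA^m\|_F^2\le\sum_{j=1}^m\|ZA^j\|_F^2\le\|A\|_F^2\le\operatorname{rank}A\le q .\qquad\square$$

Together with $F_m\le1$, this proves the upper bound in Theorem 1.

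## 5 A rotation loop and its return

A *loop of length $K$ at $E$* is a sequence of subspaces $E=V_0,V_1,\dots,V_K=E$ of equal dimension. Its *return map* $E\to E$ is obtained by projecting onto $V_1,\dots,V_K$ in turn. Concatenating two loops composes their return maps.

**Lemma 4** (Rotation loop)**.** *Let $1\le n\le m$ and $K\ge40(n-1)$ be integers. Put $d=1$ if $n=1$, and $d=2n$ otherwise. There are a $d$-dimensional subspace $E\subset\mathbb R^{3d}$, a unit vector $v\in E$, and a loop of length $K$ at $E$ whose return map $\Lambda$ satisfies*
$$\langle v,\Lambda^mv\rangle\ge\frac12,\qquad\sum_{k=1}^m\langle v,\Lambda^kv\rangle^2\le\frac mn .\tag{6}$$
*If $n\ge2$, then $\|\Lambda\|<1$.*

*Proof.* For $n=1$ take the constant loop, with $\Lambda=I$.

For $n\ge2$, put $\rho=2^{-1/m}$. Fix $0\le j<n$, and set $\psi=2\pi j/m$ and $\zeta=\rho^{1/K}e^{\mathrm i\psi/K}$. From $\tan(\pi/K)\le4/K$ we get $\psi\tan(\pi/K)\le\pi/(5m)<\log(1/\rho)$. Hence
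$$\operatorname{Re}(e^{-\mathrm i\pi/K}\zeta)\le\rho^{1/K}\Big(1+\frac\psi K\tan\frac\pi K\Big)\cos\frac\pi K\le\cos\frac\pi K .$$
Also $0\le\arg\zeta<2\pi/K$. So $\zeta$ lies in the triangle with vertices $0,1,e^{2\pi\mathrm i/K}$, and therefore in the convex hull of the $K$th roots of unity. Triangulating this polygon by diagonals, we can write $\zeta=\sum_{l=1}^3p_l\omega_l$ as a convex combination of three such roots. The unit vectors
$$u_i=\big(\sqrt{p_l}\,\bar\omega_l^{\,i}\big)_{l=1}^3\in\mathbb C^3$$
satisfy $u_K=u_0$ and $u_i^*u_{i-1}=\zeta$. The lines $\mathbb Cu_i$ thus form a loop whose return map is multiplication by $\zeta^K=\rho e^{2\pi\mathrm ij/m}$.

Take the direct sum over $j$, and regard $\mathbb C^{3n}$ as $\mathbb R^{6n}$ with inner product $\operatorname{Re}y^*z$. Orthogonal projections remain orthogonal. On $E\cong\mathbb C^n$ we obtain $\Lambda=\rho\operatorname{diag}(e^{2\pi\mathrm ij/m})$, so $\|\Lambda\|<1$ and $\Lambda^m=I/2$. For $v=n^{-1/2}(1,\dots,1)$, orthogonality of characters gives
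$$\sum_{k=1}^m\langle v,\Lambda^kv\rangle^2\le\sum_{k=1}^m\Big|\frac1n\sum_{j=0}^{n-1}e^{2\pi\mathrm ijk/m}\Big|^2=\frac mn .\qquad\square$$

The second bound in (6) limits the effect of damping along $v$.

**Lemma 5** (Damped return)**.** *If $\|\Lambda\|\le1$, $\|v\|=1$, $0\le\beta\le1$ and $G=(I-\beta vv^\top)\Lambda$, then*
$$\|G^mv-\Lambda^mv\|^2\le\beta\sum_{k=1}^m\langle v,\Lambda^kv\rangle^2 .$$

*Proof.* The differences $e_k=G^kv-\Lambda^kv$ satisfy $e_0=0$ and
$$e_k=(I-\beta vv^\top)\Lambda e_{k-1}-\beta\langle v,\Lambda^kv\rangle v .$$
So $e_k$ and $\Lambda e_{k-1}$ have the same component orthogonal to $v$, while
$$\langle v,e_k\rangle=(1-\beta)\langle v,\Lambda e_{k-1}\rangle-\beta\langle v,\Lambda^kv\rangle .$$
Convexity of the square gives $\|e_k\|^2\le\|e_{k-1}\|^2+\beta\langle v,\Lambda^kv\rangle^2$. Sum over $k$. □

## 6 A cycle made of two loops

Assume for now that $m\ge T\mu$, and set
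$$n=\lceil\mu/100\rceil,\qquad h=\lceil T/4\rceil,\qquad K=T-2h,\qquad\delta=\sqrt{\frac n{16hm}} .$$
Then $n\le m$, and the integer $K\ge(T-3)/2$ is nonnegative. If $n\ge2$, both $T$ and $q$ exceed $100(n-1)$, so $K\ge40(n-1)$ and $2n\le q$. Lemma 4 therefore applies in every case, with $d\le q$. Its loop supplies the first $K$ tasks.

For the other $2h$ tasks, choose a unit vector $w\perp E$ in $\mathbb R^{3d}$, and tilt $v$ towards $w$ and back:
$$V_i=(E\cap v^\perp)\oplus\mathbb R(\cos\theta_i\,v+\sin\theta_i\,w),\qquad\theta_i=\delta\min(i,2h-i),\quad0\le i\le2h .$$
This loop fixes $E\cap v^\perp$ and multiplies $v$ by $\cos^{2h}\delta$. Hence
$$A|_E=(I-\beta vv^\top)\Lambda,\qquad0<\beta=1-(1-\sin^2\delta)^h\le h\delta^2=\frac n{16m}.$$
Lemma 5 and (6) give $\|A^mv-\Lambda^mv\|\le1/4$, and so $\langle v,A^mv\rangle\ge1/4$.

A vector $y\in E$ lies at distance $|\langle v,y\rangle|\sin\theta_i$ from $V_i$. Since $hn\le T\mu\le m$, we have $\theta_i\le h\delta\le1/4$, so $\sin^2\theta_i\ge\frac34\theta_i^2$. Also $\sum_i\theta_i^2=\delta^2(2h^3+h)/3$. Counting only the tasks of the second loop,
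$$F_m(v)\ge\frac1{16T}\cdot\frac{\delta^2h^3}2=\frac{nh^2}{512\,Tm}\ge\frac{nT}{8192\,m}\ge10^{-6}\,\frac{T\mu}m .\tag{7}$$

## 7 All ranks and horizons

A vector common to all $T$ subspaces lies in $E$ and is fixed by $A$. It must vanish, because $\|A|_E\|<1$. Indeed, $\|\Lambda\|<1$ if $n\ge2$, and $A|_E=1-\beta$ if $n=1$.

To raise every rank from $d$ to $q$, enlarge the ambient space by $\mathbb R^{q-d}\oplus\mathbb R^{q-d}$. Add the first summand to the subspace of task 1, and the second to all the other subspaces. The orbit of $v$ and its residuals do not change, the intersection is still zero, and $D=3d+2(q-d)\le3q$. By (4) and (7),
$$F_m(v)\le T\Delta_m(v)\le2T\mu/m\le2\cdot10^6\,F_m(v).$$

If $m<T\mu$, use the family built for $m'=T\mu$ and start from $x=A^{m'-m}v$. Then $\|x\|\le1$, $F_m(x)=F_{m'}(v)\ge10^{-6}$, and $\Delta_m(x)=\Delta_{m'}(v)$. All the assertions of Theorem 1 follow. □

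## 8 Discussion and conclusion

The two factors in the rate $T\mu/m$ come from the two loops. The rotation loop carries $n$ modes, with $n$ of order $\mu$, and loses only a constant fraction of the norm over $m$ cycles. This lets the orbit tolerate damping of order $n/m$ along $v$. The second loop converts damping $\beta$ into a residual of order $T\beta$.

Dividing the tasks between the loops costs constant factors. For Theorem 2 the two motions instead use all $T$ tasks and act in orthogonal auxiliary directions. Their generators then add, so no compression lemma is needed.

Like Zhu's results, ours concern block projections and, for the exact constants, the stated order of limits. They do not determine the worst case when each task has one row. Instance-dependent bounds for that setting are given by Yu and Diakonikolas (2026).

## A The limit for a fixed number of tasks

**Proposition 6.** *For each $T\ge2$, $\lim_m mL_T(m)=g_T<\infty$.*

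*Proof.* Given a path $Y$, let $P_i$ project $E\oplus E'$ onto the graph of $\varepsilon Y_i$. The projection of $(z,\varepsilon Y_{i-1}z)$ has first coordinate
$$(I+\varepsilon^2Y_i^\top Y_i)^{-1}(I+\varepsilon^2Y_i^\top Y_{i-1})z .$$
A full cycle therefore acts on $E\oplus\{0\}$ as $I-\varepsilon^2H_Y+O(\varepsilon^4)$. Also $\|Q_i(z,0)\|=\varepsilon\|Y_iz\|+O(\varepsilon^2)$, uniformly for $\|z\|\le1$. Taking $\varepsilon^2=t/m$ and letting $m\to\infty$ gives $\liminf_m mL_T(m)\ge t[Ye^{-tH_Y}z]^2$. Thus $\liminf_m mL_T(m)\ge g_T$. By (4) and (5), it follows that $g_T\le2T^2$.

Conversely, given a family of projections, let $E=\operatorname{ran}P_T$ and define a path by $Y_i=(I-P_i\cdots P_1)|_E$ for $0<i<T$. Let $y,z\in E$, and let $d_i$ be the steps of $y$ from Section 4. For $i<T$, the step $d_i=(Y_i-Y_{i-1})y$ is orthogonal to $z-Y_iz\in\operatorname{ran}P_i$. The last step is orthogonal to $z$. Hence
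$$\langle z,(I-A)y\rangle=\sum_i\langle z,d_i\rangle=\langle z,H_Yy\rangle ,$$
that is, $H_Y=I-A$ on $E$. By (4) and (5), for $y\in E$ and $k\ge1$,
$$[(Q_iy)_i]\le[Yy],\qquad[YA^ky]\le T\sqrt{2/k}\,\|y\| .$$

If $N$ is Poisson with integer mean $n$, then $e^{-nH_Y}=\mathbb E A^N$ on $E$. Telescoping gives Chernoff's estimate
$$\|(A^n-e^{-nH_Y})y\|\le\mathbb E|N-n|\,\|(I-A)y\|\le\sqrt n\,\|(I-A)y\| .$$
For large $m$, put $k=\lceil m^{3/4}\rceil$ and $n=m-2k$. For $\|x\|\le1$, write
$$A^mx=e^{-nH_Y}A^{2k}x+A^k(A^n-e^{-nH_Y})A^kx .$$
Bound the first term by (1), and the second by the preceding estimates and (4). This gives
$$\sqrt{L_T(m)}\le\sqrt{\frac{g_T}n}+T\sqrt{\frac2k}\cdot\sqrt n\cdot\frac Tk .$$
After multiplication by $\sqrt m$, the first term tends to $\sqrt{g_T}$ and the second is at most $\sqrt2\,T^2m^{-1/8}$. □

## B The lower constant from Duhamel's formula

Let $T\ge3$ and $a=\tan(\pi/T)$. For a probability measure $\nu$ on $[0,\infty)$, put
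$$\varphi(t)=\operatorname{Re}\int e^{-t(a+\mathrm i)\xi}\,d\nu(\xi),\qquad J=\int_0^1\frac{|\varphi(t)|}{\sqrt{1-t}}\,dt>0 .$$

**Lemma 7.** *For every such $\nu$,*
$$g_T\ge\frac{\kappa}{2J}\int e^{-2a\xi}\,d\nu(\xi).$$

*Proof.* By dominated convergence, the right side is continuous under weak convergence of $\nu$. We may therefore assume that $\nu$ has finitely many atoms $\xi_1,\dots,\xi_n$, with masses $w_j$. Regard $E=\mathbb C^n$ as a real space, and let $v=(\sqrt{w_j})_j$.

For $\omega=e^{2\pi\mathrm i/T}$ and $c=T\sin(2\pi/T)$,
$$\sum_{i=1}^T(\bar\omega^i-1)(\omega^i-\omega^{i-1})=T(1-\bar\omega)=c\,(a+\mathrm i).$$
So the path $Y_i^0=(\omega^i-1)\operatorname{diag}(\sqrt{\xi_j/c})$ has generator $H_0=(a+\mathrm i)\operatorname{diag}(\xi_j)$. It satisfies
$$\langle v,e^{-tH_0}v\rangle=\varphi(t),\qquad\|v^\top e^{-H_0}\|^2=\int e^{-2a\xi}\,d\nu .$$

Choose a real scalar sequence $f$ that is extremal in (2), normalized by $\sum_i(f_i-f_{i-1})^2=1$. For $b>0$, append one coordinate to the path:
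$$Y_iz=\big(Y_i^0z,\ \sqrt{2b}\,f_i\langle v,z\rangle\big).$$
Since $\sum_if_i(f_i-f_{i-1})=1/2$, the new generator is $H=H_0+bvv^\top$. Moreover $[Yz]^2\ge2b\kappa\langle v,z\rangle^2$, so (1) gives
$$\|v^\top e^{-tH}\|\le\sqrt{\frac{g_T}{2b\kappa t}}\qquad(t>0).$$
Duhamel's formula, multiplied on the left by $v^\top$, reads
$$v^\top e^{-H_0}=v^\top e^{-H}+b\int_0^1\varphi(t)\,v^\top e^{-(1-t)H}\,dt .$$
Taking norms gives $\|v^\top e^{-H_0}\|^2\le g_T(1+bJ)^2/(2b\kappa)$. Choose $b=1/J$. □

*Proof of the lower bound in (3).* Let $\nu$ be the exponential law of rate $\eta=a^2$. Then $\int e^{-2a\xi}d\nu=\eta/(\eta+2a)$, and
$$0\le\varphi(t)=\operatorname{Re}\frac\eta{\eta+at+\mathrm it}\le\eta\,p(t),\qquad p(t)=\frac{\eta+at}{\eta^2+t^2}.$$
Since $(1-t)^{-1/2}\le1+t(1-t)^{-1/2}$,
$$\frac J\eta\le\frac\pi2+\frac a2\log(1+a^{-4})+\int_0^1\frac{t\,p(t)}{\sqrt{1-t}}\,dt .$$
As $T\to\infty$, $a\to0$. The function $tp(t)$ is bounded by $1/2+a$ and tends to zero pointwise, so $J/\eta\le\pi/2+o(1)$. Lemma 7 gives $g_T\ge(1-o(1))\kappa/(2\pi a)$, and $a\sim\pi/T$. □

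## C The upper constant from one contour

For a complex matrix $B$, write $\operatorname{Re}B=(B+B^*)/2$.

**Lemma 8.** *Let $0<\phi<\pi/2$, and let $H$ be a complex matrix with $S_\pm:=\operatorname{Re}(e^{\mp\mathrm i\phi}H)\succeq0$. For $\|x\|\le1$, $u=e^{-H}x$ and every $r>0$,*
$$\operatorname{Re}u^*Hu\le\gamma+\frac1\sigma,\qquad\text{where }\gamma=\frac{(\pi+2\phi)e^{2r}}{4\pi^2\sin\phi},\quad\sigma=r\cos\phi .$$

*Proof.* For $|\arg\tau|\le\phi$ we have $\operatorname{Re}(\tau H)\succeq0$, so $e^{-\tau H}$ is a contraction. Cauchy's estimate on the disc $|\tau-1|\le\sin\phi$ gives $\sin\phi\,\|Hu\|\le1$. Put $S=\operatorname{Re}H$. The identity $e^{\pm\mathrm i\phi}S=S_\pm\pm\mathrm i\sin\phi\,H$ and Cauchy–Schwarz give, for every $y$,
$$|y^*Su|\le|y^*S_\pm u|+\|y\|\le\big(y^*S_\pm y+\sigma\|y\|^2\big)^{1/2}\big(u^*S_\pm u+1/\sigma\big)^{1/2}.\tag{8}$$

Let $\Gamma$ consist of the two rays $z_\pm(t)=r\pm\mathrm ie^{\pm\mathrm i\phi}t$, $t\ge0$, oriented upwards. The eigenvalues of $H$ lie in the closed sector $|\arg\lambda|\le\pi/2-\phi$, so all poles of $(z+H)^{-1}$ lie strictly to the left of $\Gamma$. Put $y_\pm(t)=(z_\pm(t)+H)^{-1}x$. Substituting $x=(z_\pm+H)y_\pm$ shows that
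$$y_\pm^*S_\pm y_\pm+\sigma\|y_\pm\|^2=\operatorname{Re}\big(e^{\pm\mathrm i\phi}x^*y_\pm\big).$$
Consequently,
$$\sum_\pm\int_0^\infty\big(y_\pm^*S_\pm y_\pm+\sigma\|y_\pm\|^2\big)dt=\lim_{R\to\infty}\operatorname{Re}\frac1{\mathrm i}\int_{\Gamma\cap\{|z-r|\le R\}}x^*(z+H)^{-1}x\,dz=(\pi+2\phi)\|x\|^2 .\tag{9}$$
For the last equality, move the truncated contour rightwards onto the circle $|z-r|=R$. The resulting arc has angle $\pi+2\phi$, and on it $(z+H)^{-1}=(z-r)^{-1}I+O(R^{-2})$.

Since $e^z$ decays exponentially to the left, Cauchy's formula gives
$$u=\frac1{2\pi\mathrm i}\int_\Gamma e^z(z+H)^{-1}x\,dz=\frac1{2\pi}\sum_\pm e^{\pm\mathrm i\phi}\int_0^\infty e^{z_\pm}y_\pm\,dt .$$
Insert this for the first factor in $\mathcal E=u^*Su\ge0$, and apply (8), Cauchy–Schwarz and (9). As $\int_0^\infty|e^{z_\pm}|^2dt=e^{2r}/(2\sin\phi)$ and $S_++S_-=2\cos\phi\,S$, we obtain
$$\mathcal E^2\le\frac{\pi+2\phi}{4\pi^2}\cdot\frac{e^{2r}}{2\sin\phi}\sum_\pm\Big(u^*S_\pm u+\frac1\sigma\Big)\le\gamma\Big(\mathcal E+\frac1\sigma\Big).$$
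If $\mathcal E>\gamma$, dividing by $\mathcal E$ gives $\mathcal E\le\gamma+1/\sigma$. Otherwise the bound is immediate. □

With $r=\sqrt\phi$, the bound is $1/(4\pi\phi)+O(\phi^{-1/2})$ as $\phi\to0$. In terms of $s=\cot\phi$, this also lowers the remainder $O(s^{2/3})$ in Zhu (2026, Theorem 3) to $O(s^{1/2})$.

*Proof of the upper bound in (3).* Let $T\ge3$ and $\phi=\pi/T$. For a path $Y$ and a complex vector $z$, view $f_i=Y_iz$ as a $T$-periodic sequence with unitary Fourier transform $\hat f$. Then
$$z^*H_Yz=\sum_{l=1}^{T-1}\big(1-e^{-2\pi\mathrm il/T}\big)\|\hat f_l\|^2 .$$
The $l$th coefficient has argument $\pi/2-\pi l/T$, whose modulus is at most $\pi/2-\phi$. Lemma 8 therefore applies to $H=tH_Y$ for every $t>0$. For real $z$ with $\|z\|\le1$, put $u=e^{-H}z$. By (2) and Lemma 8 with $r=\sqrt\phi$,
$$t[Yu]^2\le t\kappa\sum_i\|(Y_i-Y_{i-1})u\|^2=2\kappa\langle u,Hu\rangle\le2\kappa\Big(\frac T{4\pi^2}+O(\sqrt T)\Big).$$
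The implied constant is absolute, so we may take the supremum in (1). □
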